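# Length-Independent Space Bounds for Greedy Quantile Summaries on Random and Convergent Input

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deterministic comparison-based ε-approximate quantile summary of N observations needs Ω(ε⁻¹ log εN) space in the worst case. Greenwald and Khanna noticed that on randomly ordered data the greedy implementation of their summary appears not to grow with N at all. They asked for a proof, and for the properties of the data that are responsible.

We prove that their observation is correct for the standard greedy implementation, GKAdaptive, on distinct values in random order. Its expected size is O(ε⁻² log(1/ε)) for every N. If its initial allocation is raised by a constant factor, then with probability 1 − e^(−Ω(1/ε)) it never exceeds the optimal O(1/ε) tuples.

We also show that randomness is not needed if the algorithm always deletes its cheapest tuple. That variant, given a suitable initial allocation, stays bounded on every sequence of distinct values whose empirical distribution converges at rate O(1/log⁴ n). GKAdaptive does not have this property.

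## 1. INTRODUCTION

A quantile summary reads a sequence once and keeps a few of its elements. Given a rank r, it must return an element whose rank is within εN of r. Greenwald and Khanna [4] achieved this with O(ε⁻¹ log εN) stored elements. Cormode and Veselý [2] showed that no deterministic comparison-based algorithm does better on all inputs.

This paper studies when the factor log εN is actually paid. Our algorithms answer every query correctly on every input. Assumptions on the data are used only to bound their space.

### 1.1 The Greedy Summary in Practice

The experiments in [4] use a simpler algorithm than the one analyzed there. After each insertion it deletes one tuple if the precision requirement allows this, and otherwise it grows by one tuple. On random input with ε = 0.001, it used about 920 tuples whether N was 10⁵, 10⁶ or 10⁷.

Greenwald and Khanna closed their paper with two questions about this experiment. Can the independence of N be proved? And how little must be assumed about the data to obtain it?

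The difficulty is that the summary stores its errors. A new tuple inherits the uncertainty of the gap in which it lands, and deletions pass that uncertainty to neighboring tuples. Furthermore, a long enough random sequence contains every finite adversarial pattern, and the algorithm never releases space. So it does not suffice to show that bad patterns are rare.

The description in [4] does not say which tuple is deleted, and the choice matters. We study two rules.

- **Absorb-first** deletes the new tuple when it can, and otherwise deletes the tuple whose removal leaves the narrowest gap. This is GKAdaptive as specified by Luo, Wang, Yi and Cormode [9].
- **Cheapest-first** always deletes the tuple whose removal leaves the narrowest gap.

### 1.2 Previous Work

Luo et al. [9] studied the greedy summary experimentally. Assadi, Joshi, Prabhu and Shah [1] and Gribelyuk, Sawettamalya, Wu and Yu [5] gave simpler relatives of the algorithm of [4] with worst-case guarantees. We borrow from [5] the idea of treating the summary and its mirror image symmetrically. The worst case of the greedy summary is raised as a question in [2]. We need such a bound as a tool, and include a proof (Lemma 1). All of these bounds grow with N.

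Space independent of N is known under other conditions. Karnin, Lang and Liberty [8] obtain it with a randomized sketch that may answer incorrectly. Gupta, Singhal and Wu [7] use O(1/ε) words for integers from a bounded universe, outside the comparison model. Munro and Paterson [12] and Guha and McGregor [6] give selection algorithms whose success depends on random arrival order. For frequency counting, Manku and Motwani [10] showed that their deterministic algorithm has expected size O(1/ε) on independent, identically distributed data.

We know of no earlier bound independent of N for the greedy quantile summary on random input.

### 1.3 Our Results

Throughout, the values are distinct and 1/(2ε) is an integer that is at least 3.

**Random input.** We start absorb-first with 1/(2ε) tuples, the allocation used in [4]. On a uniformly random order its expected size is O(ε⁻² log(1/ε)), for every N (Theorem 2). In fact, on an infinite independent sample the set of stored values almost surely stops changing. This answers the first question for GKAdaptive.

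If the initial allocation is C/ε for a large absolute constant C, then the summary never grows, except with probability e^(−Ω(1/ε)) (Theorem 1). This size is optimal up to a constant factor.

**Convergent input.** For cheapest-first, it is enough that the empirical distribution of the prefixes converges at a modest rate (Theorem 3). The order may otherwise be adversarial.

- At rate O(1/log⁴ n), an initial allocation of O(ε⁻⁴) tuples is never exceeded.
- At any fixed polynomial rate, O(ε⁻¹ log(1/ε)) tuples suffice.

This gives a weak and entirely deterministic sufficient condition in answer to the second question. In contrast, absorb-first needs Ω(ε⁻¹ log N) tuples on some inputs that converge at rate O(1/√n) (Proposition 3).

The two analyses use different ideas. For random input, we show that a large enough supply of cheaply deletable tuples stabilizes the summary for good. We then show that a sorted burst, which is a bad pattern in the short run, leaves such a supply behind. For convergent input, we show that the error exceeds the true count of a short interval only because of rare deletions that carry much uncertainty on both sides.

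## 2. THE ALGORITHM

Let k = 1/(2ε) and T(n) = max(1, ⌊n/k⌋). The nth observation arrives at *step* n. A *round* is a maximal run of steps on which T is constant. We write N_I(t,t′] for the number of observations that arrive in the interval I during steps t+1, …, t′.

### 2.1 The Summary Data Structure

The summary stores values v₁ < … < v_s, each with rank bounds r_min and r_max. Its *size* is s. We add sentinels v₀ = −∞ and v_{s+1} = +∞, of exact ranks 0 and n+1. They replace the special treatment of the minimum and maximum in [4]. Those two values can be kept in separate registers.

For stored values a < b, let

W(a,b) = r_max(b) − r_min(a).

A *gap* is an open interval between consecutive stored values. Its *width* w is the value of W on its endpoints. By Proposition 1 of [4], the summary is ε-approximate if every width is at most T(n).

For 1 ≤ i ≤ s, define

- g(v_i) = r_min(v_i) − r_min(v_{i−1}),
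- h(v_i) = r_max(v_{i+1}) − r_max(v_i),
- Δ(v_i) = r_max(v_i) − r_min(v_i).

The gaps to the left and right of v have widths Δ(v) + g(v) and Δ(v) + h(v). The *mass* of v is m(v) = g(v) + h(v). Its *cost* is Δ(v) + m(v), which is the width of the gap that its deletion would create. Sentinels are never deleted.

### 2.2 Operations

**INSERT(x).** If x falls in the gap (a,b), set r_min(x) = r_min(a) + 1 and r_max(x) = r_max(b). Then add 1 to both rank bounds of every stored value above x. This is the insertion used in the experiments of [4].

**DELETE(v).** Remove v, leaving all other rank bounds unchanged.

The algorithm has a *capacity*, initially s₀.

```
To process the nth observation x:
  INSERT(x)
  if the size exceeds the capacity then
    if every cost exceeds T(n) then
      increase the capacity by 1
    else if the rule is absorb-first and cost(x) ≤ T(n) then
      DELETE(x)
    else
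      DELETE a value of minimum cost
```
**Figure 1: The greedy summary. Ties are broken arbitrarily.**

When the capacity increases, we say that the summary *grows*. If x is deleted in its own step, it is *absorbed*. Its gap then persists, with width larger by 1. The deletion of an older value is an *eviction*. Insertion divides a gap into two gaps of the same width, so every width is always at most T(n).

**PROPOSITION 1.**

*(a) W(a,b) exceeds the number of observations in (a,b). While a and b remain stored, it increases by exactly the number of arrivals in (a,b). It is monotone under inclusion of intervals.*

*(b) Suppose that a gap G at the end of step t meets a gap G′ at the end of step t′ ≥ t. Then w(G′) ≥ w(G) + N_{G′}(t,t′].*

PROOF. Give each deleted value a *bracket*, initially the gap created by its deletion. When an endpoint of a bracket is deleted, move that endpoint outward to the next stored value.

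Let σ(v) count the stored values other than −∞ that are at most v. By induction on the operations, r_min(v) is σ(v) plus the number of brackets with right end at most v. Likewise, r_max(v) is σ(v) plus the number with left end below v. Hence W(a,b) − 1 counts the stored values in (a,b) and the brackets that meet (a,b). Together with the update rules, this gives (a).

For (b), every bracket that covered G at step t covers G′ at step t′. So does the bracket of every later arrival in G′. □

**PROPOSITION 2.** *Insertion creates a value with g = h = 1, and changes no other g, h or Δ. Deleting u, with neighbors x < u < y, adds g(u) to g(y) and h(u) to h(x). In particular, costs never decrease. If u has minimum cost, then*

g(u) ≤ h(y) and h(u) ≤ g(x),

*where an inequality involving a sentinel is omitted.*

PROOF. The update rules follow from the definitions. The costs of u and y are W(u,y) + g(u) and W(u,y) + h(y). This gives the first inequality, and the second is symmetric. □

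### 2.3 Analysis

We first bound the size that the summary can reach in a given time.

**LEMMA 1.** *Under either rule and on any input, if the summary grows at step n, then its new size is at most 105k(2 + ln T(n)).*

PROOF. We maintain a level θ, initially 0. Before each eviction we raise θ continuously to the cost of the evicted value. After step n we raise it to T(n).

Every value that is not absorbed has cost at least θ for as long as it is stored. Indeed, costs never decrease, and evictions have minimum cost. A new value that is kept without an eviction either arrives while θ = 0 or has cost above the current T.

For each stored value v, put

d_v = T(n) + 1 − max(θ, Δ(v)) and ξ_v = 24 m(v)/d_v.

Let φ(ξ) = 2ξ − ξ² for ξ ≤ 1, and φ(ξ) = 1 for ξ ≥ 1. We track F = Σ_v φ(ξ_v), which changes in three ways.

*Arrivals.* Step t adds two units of mass, either to a new value or to the endpoints of its gap. At that time every d_v is at least T(n) + 1 − T(t). Since φ′ ≤ 2, arrivals add to F a total of at most

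Σ_{t≤n} 96/(T(n) + 1 − T(t)) ≤ 96k(2 + ln T(n)).

*Rises of θ.* Fix v. The ratio ξ_v never decreases, and its changes matter only while ξ_v ≤ 1. Let ξ, m and d be the values of ξ_v, m(v) and d_v at the last such moment, if there is one.

Since θ ≤ Δ(v) + m at that moment, d_v has fallen by at most m. A fall in d_v raises φ(ξ_v) at rate at most 2ξ/d. The total gain for v is therefore at most 2ξm/d = ξ²/12.

*Evictions.* Let u be evicted. Its neighbors have Δ < cost(u) = θ, so they have the same d as u. Put γ = 24g(u)/d and γ′ = 24h(u)/d, so that γ + γ′ = ξ_u. By Proposition 2 and concavity, the two neighbors gain at most φ(2γ) − φ(γ) and φ(2γ′) − φ(γ′).

The expression φ(2γ) − φ(γ) equals 2γ − 3γ² when γ ≤ 1/2, and it never exceeds 1/3. If ξ_u ≤ 1/2, then F falls by at least 3(γ² + γ′²) − ξ_u² ≥ ξ_u²/2. Otherwise it falls by at least 3/4 − 2/3. In both cases the fall is at least min(1, ξ_u)²/12. This cancels everything that u gained from rises of θ.

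At the end every d_v is 1, so F equals the size S. Each survivor gained at most 1/12 from rises of θ. Thus S ≤ 96k(2 + ln T(n)) + S/12. □

## 3. SPACE ON THREE CLASSES OF INPUT

Sections 3.1 and 3.2 concern absorb-first with s₀ ≥ k. We consider only the steps after the initial capacity has been filled.

Step n is a *split* if its observation lands in a gap of width T(n). An observation is absorbed exactly when its step is not a split. Thus only splits change the set of stored values. A split evicts at most one value and creates at most three gaps.

A *triple* consists of three consecutive stored values, none of them a sentinel. A *reserve of size R* at step n is a family of R triples, no two sharing a value, whose middle values have cost at most T(n).

### 3.1 Sorted Input

A sorted run inside one gap forces the summary to store many values. We show that it can also create a reserve.

**LEMMA 2.** *Suppose that step n₁ splits the gap G = (a,b). Let n₂ be the last step with T(n₂) = T(n₁) + 2^L. Suppose that the observations at steps n₁, …, n₂ are increasing and lie in G, and let y₁ < … < y_k be the last k of them.*

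*(a) After step n₂, at least Lk/5 of these observations that are smaller than y₁ are stored.*

*(b) Suppose also that each of the next 2^L + 1 rounds places one observation in each of (y₁,y₂), …, (y_{k−1},y_k), (y_k,b). Then these rounds contain no split, and they end with a reserve of size ⌊Lk/15⌋.*

PROOF. Let x_t be the observation at step t. We claim that for n₁ ≤ t ≤ n₂, the gap containing (x_t,b) after step t has width at least T(t). If step t is a split, this is immediate. Otherwise the width increases by 1 and T increases by at most 1, so the claim follows by induction.

Suppose that none of x_{t+1}, …, x_{t+r} is stored after step n₂. They then lie in one gap, and Proposition 1(b) gives r ≤ T(n₂) − T(t).

For 0 ≤ i < L, consider the rounds that precede the last one by between 2^i and 2^{i+1} − 1 rounds. They contain k2^i observations, and any 2^{i+1} + 1 consecutive ones include a stored value. So at least ⌊k/3⌋ ≥ k/5 of them are stored. Summing over i proves (a).

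Each of these values was inserted at a split, so it has Δ ≥ T(n₁) − 1. Its cost is the sum of the two adjacent widths minus Δ, which is at most T(n₂) + 2^L + 1. Group the values into ⌊Lk/15⌋ triples.

By the claim, y₂, …, y_k are all inserted at splits. Their costs exceed T(n₂), so they are still stored after step n₂. The k intervals in (b) therefore lie in distinct gaps, and each of these gaps can absorb one observation per round. None of these observations falls inside a triple. After 2^L + 1 rounds, the triples form a reserve. □

### 3.2 Random Input

The algorithm only compares values. Its run on a random order of N distinct values therefore has the same distribution as its first N steps on independent uniform samples from [0,1]. We study the infinite independent sequence, which handles every N at once.

The *length* ℓ of a gap is the measure of its intersection with [0,1]. A gap is *short* if ℓ ≤ 1/(12k), and *long* otherwise. A split is called short or long according to its gap. Given the past and the gap being split, the new value is uniform in that gap.

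**LEMMA 3.** *Start from any state.*

*(a) A gap of length ℓ is ever split with probability at most kℓ.*

*(b) For y ≥ 0, with probability at least 1 − e^{−y}, the following holds at all later times:*

(number of splits) ≤ 2 · (number of long splits) + 4k + 4y.

PROOF. For a gap G of width w at step t, let π_G be the probability that w + N_G(t,t+u] > T(t+u) for some u ≥ 1. This event is necessary for G to be split.

We have w ≤ T(t) and T(t+u) ≥ T(t) + ⌊u/k⌋. So the event implies that N_G(t,t+u]/u > 1/k for some u. These averages form a reverse martingale of mean ℓ. The maximal inequality gives π_G ≤ kℓ, which proves (a).

For (b), set π_G = 1 when G is split. Over one step, π_G keeps its expectation, and it is at least as large when the arrival is in G as when it is not. At most one gap receives the arrival, and for a_G > 0 and b_G ≥ 0 we therefore have

E ∏_G (a_G + b_G·1[arrival in G]) ≤ ∏_G (a_G + b_G ℓ_G).

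Thus the product of 1 + π_G over the existing short gaps does not increase in expectation. Removing a merged gap only lowers the product. The new gaps of a split multiply it by at most (13/12)³ < e^{1/4}. Consequently

2^{short splits} · e^{−splits/4} · ∏_{G short} (1 + π_G)

is a nonnegative supermartingale. It starts at most at e^k. With probability at least 1 − e^{−y} it never exceeds e^{k+y}. In that event the number of short splits is always at most 2k + 2y plus half the number of all splits. □

The next lemma is the main step. While a reserve lasts, it supplies such cheap evictions that a region which has just been split is unlikely to be merged again.

**LEMMA 4.** *There are absolute constants C₀, c₀ > 0 with the following property. Suppose that the summary has a reserve of size R ≥ C₀k. Then, with probability at least 1 − e^{−c₀R}, fewer than R/2 further splits ever occur and the summary never grows again.*

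PROOF. Number the steps from the present moment, and let T₀ be the present value of T. Put K = ⌊R/2⌋ and p = 1/(48k). We may assume that R ≥ 192k.

*The reserve keeps evictions cheap.* Consider one of the first K splits, at step t. More than R/2 triples have lost no value. Their spans are disjoint, so one of them has received at most ⌊2t/R⌋ arrivals. By Proposition 1(a),

minimum cost ≤ T₀ + ⌊2t/R⌋ ≤ T₀ + pt/2.  (1)

Since ⌊2t/R⌋ ≤ ⌊t/k⌋, none of the first K splits makes the summary grow. It remains to show that K splits are unlikely to occur.

*Counting splits in cells.* Divide [0,1] into 48k cells of length p. Call a split *fresh* if the cell of the new value is contained in the gap being split. A long gap has length above 4p, so a long split is fresh with conditional probability at least 1/2.

Suppose that a cell I has a fresh split at step t and another one later, both among the first K splits. Between them, an eviction at some step t′ creates a gap containing I. Put i = ⌊t/k⌋ + 1. Apply Proposition 1(b) to the gap split at step t, counting the arrival at step t itself. With (1), we obtain

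T₀ + i + N_I(t,t′] ≤ T₀ + pt′/2.

In particular t < ik < t′. Since pik/2 = i/96, the following event occurs:

E(I,i): for some u ≥ 0, pu/2 − N_I(ik, ik+u] ≥ i/2.

The exponential of the left side is a supermartingale in u, because e^{p/2}(1 − p + p/e) ≤ 1. Hence E(I,i) has probability at most e^{−i/2}. Let Y_I be the largest i ≥ 1 for which it occurs, or 0 if there is none. Then

E exp(Y_I/4) ≤ 1 + Σ_{i≥1} e^{−i/4} < 5.

Among the first K splits, every fresh split in I except the last occurs before step kY_I. These steps meet at most Y_I + 1 rounds. A round has at most one fresh split in I, because by Proposition 1(b) a second one would need a gap wider than the current T. So I has at most Y_I + 2 fresh splits.

Each Y_I is a non-increasing function of the indicators of arrivals in I. The indicators, over all steps and cells, are negatively associated [3]. This implies that, for nonnegative non-increasing functions of disjoint sets of indicators, the expectation of the product is at most the product of the expectations. Applying this over a finite horizon and passing to the limit gives

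E exp(Σ_I Y_I/4) ≤ 5^{48k}.  (2)

*Conclusion.* Suppose that K splits occur. By Lemma 3(b) with y = K/16, at least K/4 of them are long, except with probability e^{−K/16}. By the Azuma–Hoeffding inequality, at least K/16 of them are then fresh, except with probability e^{−K/32}.

This requires Σ_I Y_I ≥ K/16 − 96k. By (2), that has probability at most exp(102k − K/64). For C₀ large, the three probabilities sum to at most e^{−c₀R}. □

**THEOREM 1.** *There are absolute constants C, c > 0 such that the following holds for every N. If absorb-first starts with capacity s₀ ≥ C/ε, and reads N distinct values in uniformly random order, then it never grows, with probability at least 1 − e^{−cs₀}.*

PROOF. After step s₀, every value has cost 2 ≤ T(s₀). So there is a reserve of size ⌊s₀/3⌋, and Lemma 4 applies. □

With the usual allocation s₀ = k, there may be no sufficient reserve at the start. However, every long split has a chance to begin a sorted run that creates one.

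**LEMMA 5.** *Let s₀ = k. There is a number Q = k^{O(k)} such that, for every B, the probability of more than B splits in the entire infinite run is at most 3e^{−B/Q}.*

PROOF. Choose a constant L so large that R = ⌊Lk/15⌋ satisfies R ≥ C₀k and e^{−c₀R} ≤ 1/2.

Condition on a long split in a gap G, and on the past. The increasing run in Lemma 2 has some length M = O(k). Cut G ∩ [0,1] into 2M equal pieces. Require the ith observation of the run to fall in piece 2i − 1. In each of the following 2^L + 1 rounds, require the observations to fall, in order, in the last k even-numbered pieces.

These are O(k) requirements, each of conditional probability at least 1/(24kM). So they all hold with probability at least q = k^{−O(k)}. By Lemmas 2 and 4, with conditional probability at least q/2 there are at most M′ = O(k) splits from the present one onward.

Apply this to the long splits numbered 1, M′ + 1, 2M′ + 1, and so on. The probability of more than jM′ long splits is at most (1 − q/2)^j. Lemma 3(b), with y = B/16, converts this into the stated bound on all splits. □

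To use Lemma 1 we need the time of the last split. A gap can wait very long for a split only if its length is very close to 1/k. When there are few splits, such a gap is unlikely to be created.

**LEMMA 6.** *Let s₀ = k. For a suitable Q = k^{O(k)} and all n ≥ Q²⁰, the probability of a split after step n is at most n^{−1/10}.*

PROOF. Enlarge the Q of Lemma 5 so that it exceeds both k and a large absolute constant. Put

B = ⌈n^{1/10}⌉, η = n^{−2/5}, U = ⌊n/(4B)⌋.

Call a gap *early* if it exists after step k or is created by one of the first B splits. There are O(B) early gaps. We exclude four events.

(i) *There are more than B splits.* By Lemma 5, this has probability at most 3exp(−n^{1/20}).

(ii) *Some early gap has length within η of 1/k.* Regard the sentinels as located at 0 and 1. Pairs among the sentinels and the first k values contribute probability O(k²η).

Any other pair has an endpoint that was inserted at a split while the other endpoint was stored. At each of the first B splits, the positions that would create a bad pair have measure O(Bη). By Lemma 3(a), a given early gap of length ℓ is split at such a position with probability at most kℓ · O(Bη)/ℓ. The total probability is O(kB²η) = O(n^{−3/20}).

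(iii) *At some step t ≥ n/2, an interval of length at least 1/k + η contains at most t/k observations.* The Dvoretzky–Kiefer–Wolfowitz inequality [11] says that the empirical distribution function of t samples errs by more than λ with probability at most 2exp(−2tλ²). Summing over t gives exp(−Ω(n^{1/5})).

(iv) *An early gap of length at most 1/k − η is split at least U steps after its creation.* As in Lemma 3, it must receive more than u/k of its first u subsequent arrivals, for some u ≥ U. By Hoeffding's inequality, the total probability is at most

O(B) · Σ_{u≥U} exp(−2uη²) = exp(−Ω(n^{1/10})).

These probabilities sum to at most n^{−1/10}. Suppose that none of the events occurs, but that there is a split after step n. By (i), the steps in (n/2, n] include U consecutive steps with no split. The next split occurs in an early gap that is at least U steps old.

By (ii) and (iv), this gap has length at least 1/k + η. By (iii) and Proposition 1(a), its width exceeds the current T, which is impossible. □

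**THEOREM 2.** *Let absorb-first start with capacity 1/(2ε). On N distinct values in uniformly random order, its expected maximum size is O(ε⁻² log(1/ε)), for every N. On an infinite independent sample from a continuous distribution, the set of stored values almost surely changes only finitely often.*

PROOF. Let n* be the step of the last split, or k if there is none. By Lemma 6, n* is almost surely finite, and E ln n* = O(ln Q) = O(k log k). The summary grows only at splits. By Lemma 1, its size never exceeds 105k(2 + ln n*). □

### 3.3 Convergent Input

We now drop all randomness. Fix a sequence of distinct values and a probability distribution μ on the line. The algorithm does not know μ. Define the *discrepancy*

D(n) = max(1, max_{t≤n} sup_I |N_I(0,t] − tμ(I)|),

where I ranges over open intervals. If the sequence is finite, t ranges only up to its length. The empirical distribution converges to μ at rate D(n)/n.

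We first show that convergence is not enough for absorb-first.

**PROPOSITION 3.** *Fix k and s₀ ≥ k. For every sufficiently large N, there is a sequence of length N with D(n) = O(s₀ + √n) on which absorb-first reaches size Ω(k log N).*

PROOF. Let μ be uniform on [0,1]. Begin with max(s₀, 2k − 1) values, consisting of 1/k, …, (k−1)/k and enough negative numbers. All of them are stored.

Then cycle through the k intervals (i/k, (i+1)/k), using within each a sequence of logarithmic discrepancy, such as the van der Corput sequence. The jth arrival in an interval has cost j + 1, and it comes at a step with T ≥ j + 1. So it is absorbed. The width of each of these gaps stays within O(s₀) of T.

Make the last ⌊√N⌋ observations an increasing sequence in one of the intervals. A split occurs within O(s₀) steps. Lemma 2(a) then applies with L = Ω(log N). □

For cheapest-first, we analyze the *fixed run* of capacity s. This run deletes a value of minimum cost whenever the size exceeds s, without consulting T. Let ω(t) be its largest width after step t. The new value always has cost at most ω(t−1) + 1, so ω(t) ≤ ω(t−1) + 1.

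The next lemma shows that the relative error ω(t)/t can hardly increase once the distribution has settled.

**LEMMA 7.** *In the fixed run, for 2 ≤ s ≤ n ≤ t ≤ 2n,*

ω(t)/t ≤ ω(n)/n + 12 √(s D(2n)/n).

PROOF. Write D = D(2n), and put z = 4√(nD/s) ≥ 4. Call the deletion of u *heavy* if g(u) ≥ z and h(u) ≥ z.

*Heavy deletions are rare.* Consider Σ_v min(m(v), z). An insertion adds 2 to this sum. When u is deleted, Proposition 2 shows that its neighbors gain at most min(g(u), z/2) and min(h(u), z/2). These gains total at most min(m(u), z), so the sum does not increase.

In a heavy deletion, each neighbor is a sentinel or already has mass at least z. The sum then falls by z. Hence there are at most 4n/z heavy deletions up to step 2n.

*Frames.* Consider a gap (x,y). Let a be the largest stored value at most x with g(a) ≥ z. Let b be the smallest stored value at least y with h(b) ≥ z. Use the corresponding sentinel if there is no such value. We call (a,b) the *frame* of the gap.

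W(a,b) equals the width of the gap, plus the values of g in (a,x], plus the values of h in [y,b). All the added terms are below z. So after step n, every frame has W ≤ ω(n) + sz.

We claim that after any operation, each frame either is contained in a frame from before the operation, or is the gap just created by a heavy deletion.

An insertion leaves the set of frames unchanged, since the new value has g = h = 1. Now delete u, with neighbors x < u < y. For a gap to the right of y, the right end of its frame is unchanged. The left end either is unchanged or moves right to y. Gaps to the left of x are symmetric.

It remains to consider the merged gap (x,y).

- If h(u) < z, its frame is the old frame of (x,u).
- If g(u) < z, its frame is the old frame of (u,y).
- Otherwise the deletion is heavy, and Proposition 2 shows that its frame is (x,y) itself.

This proves the claim.

*Tracing back.* Take the frame of a widest gap at step t, and follow containing frames backward in time. We reach an interval I at a step t₁, in one of two ways. Either t₁ = n and I is a frame, or t₁ > n and I is the gap created by a heavy deletion. Let W₁ be the value of W on I after step t₁. Proposition 1(a) gives

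ω(t) ≤ W₁ + N_I(t₁,t] and N_I(0,t₁] ≤ W₁.

The second inequality implies μ(I) ≤ (W₁ + D)/t₁. Since t ≤ 2t₁,

ω(t) ≤ W₁ + (t − t₁)μ(I) + 2D ≤ W₁t/t₁ + 3D.

Thus ω(t)/t ≤ W₁/t₁ + 3D/n. In the first case, W₁/t₁ ≤ (ω(n) + sz)/n. In the second case,

W₁/t₁ ≤ ω(t₁−1)/(t₁−1) + 1/n.

By induction on the number of heavy deletions in (n,t],

ω(t)/t ≤ ω(n)/n + sz/n + (1 + 4n/z) · 4D/n.

The terms sz/n and 16D/z both equal 4√(sD/n). The remaining term 4D/n is no larger, because D ≤ 2n ≤ sn. □

**THEOREM 3.** *Consider any sequence of distinct values. Suppose that integers s and n₀ satisfy*

210k(2 + ln n₀) ≤ s ≤ n₀ and Σ_{j≥1} √(D(2^j n₀)/(2^j n₀)) ≤ ε/(17√s).

*Then cheapest-first, started with capacity s, never grows.*

PROOF. Consider the fixed run. Suppose that at some step t ≤ n₀ it first deletes a value of cost above max(1, ⌊t/(2k)⌋). The algorithm of Figure 1, with 2k in place of k, would grow to size s + 1 at that step. This contradicts Lemma 1. Hence ω(t) ≤ T(t) for t ≤ n₀, and ω(n₀) ≤ εn₀.

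Now apply Lemma 7 with n = n₀, 2n₀, 4n₀, and so on. Since 12√2 < 17, the increments sum to at most ε. So ω(t) ≤ 2εt for all t ≥ n₀. Widths are integers, and thus ω(t) ≤ T(t) at every step. Every deletion of the fixed run is therefore permitted in Figure 1. □

**COROLLARY 1.** *On distinct values, cheapest-first never grows in the following cases. Here A ≥ 1, 0 < α ≤ 1 and 0 < δ < 1, and each capacity has a suitable absolute constant factor.*

*(a) D(n) ≤ An^{1−α} for all n, and the initial capacity is Θ((αε)⁻¹ log(A/(αε))).*

*(b) D(n) ≤ An/ln⁴ n for all n ≥ 2, and the initial capacity is Θ(Aε⁻⁴).*

*(c) With probability at least 1 − δ, if the order is uniformly random and the initial capacity is Θ(ε⁻¹(log(1/ε) + log log(4/δ))).*

PROOF. In case (a), the sum in Theorem 3 is at most (3/α)√A · n₀^{−α/2}. Take n₀ = ⌈(51√(As)/(αε))^{2/α}⌉.

In case (b), the sum is O(√A/ln n₀). Take ln n₀ to be a large multiple of Ak³, and s = ⌈210k(2 + ln n₀)⌉.

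In case (c), pass to independent uniform samples as in Section 3.2. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give D(n) ≤ An^{3/4} for all n, with probability at least 1 − δ, where A = O(√log(4/δ)). Now apply (a). □

Case (a) also covers an independent sample in which an adversary alters O(n^{3/4}) of the first n observations, for every n.

For fixed α, small ε and A ≥ ε⁻², the bound in (a) is optimal up to a constant factor among deterministic comparison-based summaries. The hypothesis places no restriction on sequences of length at most A, and these require Ω(ε⁻¹ log εA) stored values [2].

## 4. CONCLUDING REMARKS

On randomly ordered distinct values, the expected size of GKAdaptive is bounded independently of the input length, as the experiments of [4] suggested. With an initial allocation that is larger by a constant factor, its size is optimal with high probability. If the cheapest tuple is always deleted and enough space is allocated at the start, slow convergence of the empirical distribution can replace randomness altogether.

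Our results fall short of the experiments in several respects.

- From the allocation 1/(2ε) we prove O(ε⁻² log(1/ε)), whereas we expect the truth to be O(1/ε).
- For cheapest-first we need the larger allocation at the start. We have not shown that it stays bounded when it grows from 1/(2ε).
- Our constants are far larger than the observed ones, and we do not treat repeated values.

Finally, the condition in Theorem 3 is sufficient, and we do not claim that it is necessary. It would be interesting to find the slowest rate of convergence at which cheapest-first stays bounded.
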